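# Matrix denoising: Bayes-optimality via sample-by-sample least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric random matrix $S$ is observed through $Y=S+Z$, the signal $S$ and the noise $Z$ being independent and orthogonally invariant. Semerjian determined, for large matrices, the best estimators of $S$ of degree at most $D$ in the entries of $Y$, and showed that they tend to the denoiser of Bun, Allez, Bouchaud and Potters as $D$ grows. We give a short proof of this theorem under weaker assumptions. It uses no second-order freeness, no classification of equivariant polynomials and no non-crossing partitions. A degree count reduces the problem to a least-squares fit on each sample, and one identity, immediate from the definition of freeness, identifies the limit. A second use of that identity shows that estimators which are not polynomials do no better.

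## I. Introduction

Additive matrix denoising is the task of estimating a real symmetric $n\times n$ matrix $S$ from $Y=S+Z$, where $Z$ is an independent noise. We are concerned with the regime where $n$ is large and the rank of $S$ is proportional to $n$. Bun, Allez, Bouchaud and Potters (BABP) [1] proposed to keep the eigenvectors of $Y$ and to apply to its eigenvalues an explicit function $\mathcal D_{\rm BABP}$, which they obtained with the replica method. For Gaussian noise, the Bayes-optimality of this rule was derived in [2] through spherical integrals, and is taken as a hypothesis in [3, Assumption 2].

Semerjian [4] treated arbitrary orthogonally invariant priors. His main theorem says that the best estimator of degree at most $D$ is asymptotically the projection of $\mathcal D_{\rm BABP}$ on the univariate polynomials of that degree. The proof has four stages:

1. a classification of the equivariant polynomials;
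2. a computation of mixed moments with non-crossing partitions;
3. a separate computation of the moments of $\mathcal D_{\rm BABP}$, with singular integrals and an identity on symmetric polynomials;
4. the elimination of the factors ${\rm Tr}\,Y^k$ from the estimator, which rests on second-order freeness and on a non-degenerate central limit theorem for traces.

Février, Nica and Szpojankowski [5] later obtained the BABP formula as a free conditional expectation, from the theory of subordination and the regularity of free convolutions. This is an alternative to stages 2 and 3. Their optimality statement concerns fixed continuous functions of $Y$, so it does not replace stages 1 and 4.

Our main observation is that stage 4 is unnecessary. On each sample, an equivariant estimator of degree $D$ takes its value in the span of $\mathbb 1,Y,\dots,Y^D$. Its error is therefore at least that of the least-squares fit of $S$ in this span. The error of the fit converges by the law of large numbers for traces, so fluctuations never have to be examined. The statement about the span follows from a degree count, which replaces stage 1. Stages 2 and 3 are replaced by a few lines of resolvent algebra, which require no regularity of the spectrum.

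Several ingredients are borrowed. The symmetrization of estimators and the use of reflections are standard and appear in [4]. Comparison with an oracle that knows $S$ is the starting point of [1, 6], and polynomial oracles are used for covariance shrinkage in [7]. The function $h$ below is the free denoiser of [5]. The derivation $\delta$ of Sec. IV is Voiculescu's [8], and our first use of it is the operator form of an argument of Pastur and Vasilchuk [9] (see also [10]). The idea in Sec. V of controlling diagonal overlaps by a trace with two resolvents comes from work on eigenstate thermalization [11]; such traces are studied for free sums in [12].

Section II states the results. The theorem of [4] is proved in Secs. III and IV. Section V, on which that proof does not depend, removes the degree constraint, and Sec. VI concludes. Two classical facts are reproved in the Appendices for completeness.

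## II. Main results

### A. Assumptions

We write ${\rm tr}=\frac1n{\rm Tr}$ and leave the dependence on $n$ implicit. The real symmetric matrices $S$ and $Z$ are independent, their entries have moments of all orders, and their laws are invariant under conjugation by orthogonal matrices. There are probability measures $\mu_S,\mu_Z$ on an interval $[-K,K]$, with moments $\mu_{S,p},\mu_{Z,p}$, such that for every $p$

$$
{\rm tr}\,S^p\to\mu_{S,p},\qquad {\rm tr}\,Z^p\to\mu_{Z,p}\qquad\text{in }L^1. \tag{1}
$$

The hypotheses of [4] imply (1), since there the means converge and the variances are $O(n^{-2})$.

Let $s,z$ be free self-adjoint operators with laws $\mu_S,\mu_Z$, in a von Neumann algebra with a faithful normal tracial state $\tau$. Freeness means that $\tau(a_1\cdots a_m)=0$ whenever the $a_i$ are polynomials alternately in $s$ and in $z$, each with $\tau(a_i)=0$. The law of $y=s+z$ is $\mu_Y=\mu_S\boxplus\mu_Z$. As in [4], we suppose that its support is an infinite set. The norm of $L^2(\mu_Y)$ is written $\|\cdot\|$.

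The only input from random matrix theory is ordinary asymptotic freeness [13], proved in Appendix A: for every word $w$ in two letters,

$$
{\rm tr}\,w(S,Z)\to\tau(w(s,z))\qquad\text{in }L^1. \tag{2}
$$

An estimator is a measurable map $F$ from symmetric matrices to symmetric matrices. Its error is ${\rm MSE}(F)=\mathbb E\,{\rm tr}(S-F(Y))^2$. We call ${\rm MMSE}^{(n)}$ the infimum of the error over all estimators. We call ${\rm MMSE}^{(n,D)}$ the infimum over those whose entries are polynomials of total degree at most $D$ in the entries of $Y$, with coefficients that may depend on $n$ in any way.

### B. The BABP denoiser

Let $g(\zeta)=\int\mu_Y({\rm d}\lambda)/(\zeta-\lambda)$, and let $g_Z$ be the same transform of $\mu_Z$. The $R$-transform $R_Z(u)=\sum_{m\ge1}\kappa_{Z,m}u^{m-1}$ is defined by $\omega=R_Z(g_Z(\omega))+1/g_Z(\omega)$ for large $|\omega|$. The BABP denoiser is

$$
\mathcal D_{\rm BABP}(\lambda)=\lambda-\lim_{\eta\to0^+}\frac{{\rm Im}\,[g\,R_Z(g)](\lambda-i\eta)}{{\rm Im}\,g(\lambda-i\eta)}. \tag{3}
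$$

Here $gR_Z(g)$ is continued analytically from large $|\zeta|$; the existence of the continuation will be part of the proof. When $\mu_Y$ has a density, the limits of the numerator and of the denominator can be taken separately, which is the form used in [4].

For any function $f$ we put $\widetilde f(\lambda)=\lambda-f(\lambda)$. We denote by $\mathcal P_D$ the real univariate polynomials of degree at most $D$.

### C. Optimality among polynomial estimators

**Theorem 1** (Semerjian [4]). *The function (3) is defined $\mu_Y$-almost everywhere and bounded. Let $\mathcal D^{(D)}$ be its orthogonal projection on $\mathcal P_D$ in $L^2(\mu_Y)$.*

*(a) For every $D$ the estimator $Y\mapsto\mathcal D^{(D)}(Y)$ is asymptotically optimal in degree $D$:*

$$
\lim_{n\to\infty}{\rm MMSE}^{(n,D)}=\lim_{n\to\infty}{\rm MSE}(\mathcal D^{(D)})=\mu_{S,2}-\|\mathcal D^{(D)}\|^2. \tag{4}
$$

*For $D\ge1$ this also equals $\mu_{Z,2}-\|\widetilde{\mathcal D}^{(D)}\|^2$.*

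*(b) The coefficients of $\mathcal D^{(D)}(\lambda)=\sum_pc_p\lambda^p$ are the unique solution of*

$$
\sum_{p'=0}^D\mu_{Y,p+p'}\,c_{p'}=\mu_{Y,p+1}-\sum_{m=1}^{p+1}\kappa_{Z,m}\sum_{\substack{j_1,\dots,j_m\ge0\\ j_1+\dots+j_m=p+1-m}}\mu_{Y,j_1}\cdots\mu_{Y,j_m},\qquad 0\le p\le D. \tag{5}
$$

*(c) As $D\to\infty$, $\mathcal D^{(D)}\to\mathcal D_{\rm BABP}$ in $L^2(\mu_Y)$, and the value (4) tends to*

$$
{\rm MSE}_{\rm BABP}=\mu_{S,2}-\|\mathcal D_{\rm BABP}\|^2=\mu_{Z,2}-\|\widetilde{\mathcal D}_{\rm BABP}\|^2. \tag{6}
$$

### D. Optimality among all estimators

Theorem 1 lets $n$ diverge before $D$. Whether estimators of unbounded degree can do better is left open in [4]. They cannot.

**Theorem 2.** *One has $\lim_{n\to\infty}{\rm MMSE}^{(n)}={\rm MSE}_{\rm BABP}$. Moreover $\|\mathcal D^{(D)}-\mathcal D_{\rm BABP}\|^2=O(D^{-2/3}\ln D)$, and $\mathcal D^{(D)}\to\mathcal D_{\rm BABP}$ $\mu_Y$-almost everywhere.*

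Almost everywhere convergence is mentioned in [4] as a consequence of $L^2$ convergence. That inference only yields a subsequence, which is why we prove the statement separately.

## III. Polynomial estimators

### A. Symmetries

Given an estimator $F$ of finite error, average $O^TF(OYO^T)O$ over a Haar-distributed orthogonal matrix $O$. (Set the result to zero on the invariant null set where the integral fails to converge absolutely.) For each $O$ this estimator has the same error as $F$, so by convexity the average has no larger error. Averaging also preserves a bound on the degree. It is therefore enough to consider equivariant estimators, those with $F(OYO^T)=OF(Y)O^T$.

Let $F$ be equivariant and let $u$ be a unit eigenvector of $Y$. The reflection $\mathbb 1-2uu^T$ commutes with $Y$, hence with $F(Y)$, so $u$ is an eigenvector of $F(Y)$. Since this holds for every eigenvector $u$,

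$$
F(Y)\text{ acts as a scalar on each eigenspace of }Y. \tag{7}
$$

### B. Equivariant polynomials

Suppose in addition that $F$ has degree at most $D$. We claim that

$$
\text{for every }Y\text{ there is }q\in\mathcal P_D,\text{ depending on }Y,\text{ with }F(Y)=q(Y). \tag{8}
$$

By equivariance we may take $Y={\rm diag}(\lambda_1,\dots,\lambda_n)$. By (7), $F(Y)={\rm diag}(f_1,\dots,f_n)$, where the $f_i$ are polynomials in $(\lambda_1,\dots,\lambda_n)$ of degree at most $D$, and $f_i=f_j$ wherever $\lambda_i=\lambda_j$.

For a set $I$ of $D+2$ indices, consider the determinant with rows

$$
(1,\lambda_i,\dots,\lambda_i^D,f_i),\qquad i\in I.
$$

It vanishes when two of these $\lambda_i$ coincide. It is thus divisible by their Vandermonde product, whose degree is $1+\dots+D+(D+1)$. Its own degree is at most $1+\dots+D+D$, so it is identically zero.

Now choose $q\in\mathcal P_D$ with $q(\lambda_i)=f_i$ at $D+1$ distinct eigenvalues, or at all of them if there are fewer. The vanishing determinants force $q(\lambda_j)=f_j$ for every remaining $j$. This proves (8).

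### C. The large $n$ limit

The functional $f\mapsto\tau(sf(y))$ is real on real functions and bounded by $K\int|f|\,{\rm d}\mu_Y$. Hence there is a real function $h$, with $|h|\le K$, such that

$$
\tau(sf(y))=\int hf\,{\rm d}\mu_Y. \tag{9}
$$

Expanding the square gives, for real $f$,

$$
\tau\big((s-f(y))^2\big)=\mu_{S,2}-\|h\|^2+\|f-h\|^2. \tag{10}
$$

On $\mathcal P_D$ this is minimized by the projection $h_D$ of $h$, and the minimum is $\ell=\mu_{S,2}-\|h_D\|^2$. By (2), ${\rm MSE}(h_D)\to\ell$, so $\limsup_n{\rm MMSE}^{(n,D)}\le\ell$.

For the lower bound, (8) shows that every equivariant $F$ of degree at most $D$ satisfies, on every sample,

$$
{\rm tr}(S-F(Y))^2\ \ge\ \ell_n:=\min_{q\in\mathcal P_D}{\rm tr}(S-q(Y))^2.
$$

Put $\mathcal M_n=({\rm tr}\,Y^{p+p'})_{0\le p,p'\le D}$ and $\mathcal R_n=({\rm tr}\,SY^p)_{0\le p\le D}$. Whenever $\mathcal M_n$ is invertible,

$$
\ell_n={\rm tr}\,S^2-\mathcal R_n^T\mathcal M_n^{-1}\mathcal R_n.
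$$

By (2), $\mathcal M_n$ and $\mathcal R_n$ converge in probability to $\mathcal M=(\mu_{Y,p+p'})$ and $\mathcal R=(\tau(sy^p))$. The matrix $\mathcal M$ is positive definite, because a non-zero polynomial cannot vanish on the infinite support of $\mu_Y$. Thus $\ell_n\to\mu_{S,2}-\mathcal R^T\mathcal M^{-1}\mathcal R=\ell$ in probability. As $\ell_n\ge0$, Fatou's lemma gives

$$
\liminf_n{\rm MMSE}^{(n,D)}\ge\liminf_n\mathbb E\,\ell_n\ge\ell.
$$

This proves (4) with $h$ in place of $\mathcal D_{\rm BABP}$.

For the second expression in (a), note that $\tau(zf(y))=\int\widetilde hf\,{\rm d}\mu_Y$ and $s-h_D(y)=\widetilde h_D(y)-z$. When $D\ge1$, the polynomial $\widetilde h_D=\lambda-h_D$ is the projection of $\widetilde h$ on $\mathcal P_D$. Expanding the square again gives $\ell=\mu_{Z,2}-\|\widetilde h_D\|^2$.

### D. The large $D$ limit

Polynomials are dense in $L^2(\mu_Y)$, since $\mu_Y$ has compact support. Therefore $h_D\to h$ in $L^2(\mu_Y)$, which gives (c) with $h$ in place of $\mathcal D_{\rm BABP}$. The coefficients of $h_D$ are the unique solution of $\mathcal Mc=\mathcal R$. It only remains to compute $h$ and $\mathcal R$.

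## IV. Identification of the optimal denoiser

### A. An identity for free variables

On formal polynomials in the non-commuting letters $s,z$, define a linear map $\delta$ by

$$
\delta s=s\otimes1-1\otimes s,\qquad\delta z=0,\qquad\delta(ab)=(\delta a)b+a(\delta b),
$$

with the convention $a(u\otimes v)b=au\otimes vb$. We claim that

$$
(\tau\otimes\tau)(\delta a)=0\qquad\text{for every }a. \tag{11}
$$

Every polynomial is a linear combination of $1$ and of products $a_1\cdots a_m$ of centered polynomials alternately in $s$ and in $z$. If $a_i$ is a polynomial in $z$ then $\delta a_i=0$. If it is a polynomial in $s$ then $\delta a_i=a_i\otimes1-1\otimes a_i$, by telescoping. So $\delta(a_1\cdots a_m)$ is a sum of terms $\pm\,a_1\cdots a_j\otimes a_{j+1}\cdots a_m$. In each term at least one side is a non-empty alternating centered product, and has zero trace by freeness. This proves (11).

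A word of length $m$ produces at most $2m$ terms under $\delta$, each of norm at most $K^m$. By absolute convergence, the Leibniz rule and (11) extend to products that also involve the geometric series

$$
G=(\zeta-y)^{-1}\quad(|\zeta|>2K),\qquad H=(\omega-z)^{-1}\quad(|\omega|>K).
$$

For these,

$$
\delta G=G(\delta y)G=Gs\otimes G-G\otimes sG,\qquad\delta H=0. \tag{12}
$$

### B. The Cauchy transform of $h$

We have $g=\tau(G)$, and we set $k=\tau(sG)$. Applying (11) to $GH$ gives $k\,\tau(GH)=g\,\tau(sGH)$, that is,

$$
\tau\big((s-k/g)\,GH\big)=0.
$$

Take $|\zeta|$ large and choose $\omega=\zeta-k/g$, which is also large since $k/g\to\tau(s)$. Then $s-k/g=H^{-1}-G^{-1}$, and the last equation becomes $\tau(G)=\tau(H)$. In other words $g=g_Z(\omega)$, so $\omega=R_Z(g)+1/g$. Multiplying by $g$ and using (9),

$$
g\,R_Z(g)=\zeta g-1-k=\int\frac{\lambda-h(\lambda)}{\zeta-\lambda}\,\mu_Y({\rm d}\lambda). \tag{13}
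$$

The right-hand side is analytic off the real axis, and provides the continuation needed in (3). Let $P_\eta(x)=\eta/\pi(x^2+\eta^2)$ be the Poisson kernel. By (13) the ratio in (3) is

$$
\frac{P_\eta*(\widetilde h\mu_Y)(\lambda)}{P_\eta*\mu_Y(\lambda)},
$$

which tends to $\widetilde h(\lambda)$ for $\mu_Y$-almost every $\lambda$. When $\mu_Y$ has a density, as is assumed at this step in [4], this is the Stieltjes inversion formula. Appendix B covers every measure. Hence $h=\mathcal D_{\rm BABP}$.

Finally, insert $g=\sum_j\mu_{Y,j}\zeta^{-j-1}$ in $gR_Z(g)=\sum_m\kappa_{Z,m}g^m$ and compare the coefficients of $\zeta^{-p-1}$ in (13). This shows that $\mathcal R_p=\int\lambda^ph\,{\rm d}\mu_Y$ is the right-hand side of (5). Theorem 1 is proved. ∎

## V. Beyond polynomial estimators

We now prove Theorem 2. By (7), an equivariant estimator can at best reproduce the diagonal of $S$ in an eigenbasis of $Y$. We shall show that this diagonal is close to a smooth deterministic function of the eigenvalues.

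### A. An identity with two resolvents

Let $t=s-c$, with $c$ a real constant. Then $\delta t=t\otimes1-1\otimes t$, and (12) holds with $t$ in place of $s$. With $G'=(\zeta'-y)^{-1}$,

$$
\delta(GtG')=Gt\otimes GtG'-G\otimes tGtG'+Gt\otimes G'-G\otimes tG'+GtG't\otimes G'-GtG'\otimes tG'.
$$

Write $g'=\tau(G')$, $\gamma=\tau(tG)$ and $\gamma'=\tau(tG')$. Equation (11) yields

$$
(g-g')\,\tau(tGtG')=(\gamma-\gamma')\,\tau(tGG')+\gamma g'-\gamma'g.
$$

By analytic continuation this holds for all $\zeta,\zeta'\notin[-2K,2K]$, and for every $c$.

Fix $0<\eta\le1/2$. For real $x$ choose

$$
\zeta=x-i\eta,\qquad\zeta'=\bar\zeta,\qquad c=c(x)=\frac{{\rm Im}\,k(\zeta)}{{\rm Im}\,g(\zeta)}.
$$

The number $c(x)$ is a weighted average of $h$, so $|c(x)|\le K$. With this choice $\gamma=k-cg$ is real, hence equal to $\gamma'$. Since $g-g'=2i\,{\rm Im}\,g\ne0$, the identity reduces to

$$
\Phi(x):=\tau(tGtG^*)=-\tau(tG). \tag{14}
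$$

For $|x|\le2K+1$ we bound the last expression by $2K\int|\zeta-\lambda|^{-1}\mu_Y({\rm d}\lambda)$. For larger $|x|$ we bound the middle one by $4K^2(|x|-2K)^{-2}$. Integrating over $x$,

$$
\frac\eta\pi\int|\Phi(x)|\,{\rm d}x\le C\eta\ln(1/\eta), \tag{15}
$$

where $C$ depends only on $K$.

### B. The lower bound

Let $\lambda_i$ be the eigenvalues of $Y$, and $\sigma_{ij}$ the entries of $S$ in a corresponding real orthonormal eigenbasis. The counterpart of $\Phi$ at finite $n$ is the real quantity

$$
\Phi_n(x)={\rm tr}\big[(S-c(x))(\zeta-Y)^{-1}(S-c(x))(\bar\zeta-Y)^{-1}\big]=\frac1n\sum_{i,j}\frac{(\sigma_{ij}-c(x)\mathbb 1_{i=j})^2}{(\zeta-\lambda_j)(\bar\zeta-\lambda_i)}.
$$

The terms $i\ne j$ contribute non-negatively to $\int\Phi_n\,{\rm d}x$. Indeed their numerators do not depend on $x$, and by residues

$$
{\rm Re}\int\frac{{\rm d}x}{(\zeta-\lambda_j)(\bar\zeta-\lambda_i)}=\frac{4\pi\eta}{(\lambda_i-\lambda_j)^2+4\eta^2}>0.
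$$

Set $\psi_\eta=P_\eta*c$. Keeping only the diagonal terms and using Jensen's inequality,

$$
\frac\eta\pi\int\Phi_n\,{\rm d}x\ge\frac1n\sum_i\int(\sigma_{ii}-c(x))^2P_\eta(x-\lambda_i)\,{\rm d}x\ge\frac1n\sum_i(\sigma_{ii}-\psi_\eta(\lambda_i))^2.
$$

Any equivariant $F(Y)$ is diagonal in this basis, and so is $\psi_\eta(Y)$. On every sample, therefore,

$$
{\rm tr}(S-F(Y))^2\ge\frac1n\sum_{i\ne j}\sigma_{ij}^2\ge{\rm tr}(S-\psi_\eta(Y))^2-\frac\eta\pi\int\Phi_n\,{\rm d}x. \tag{16}
$$

We take expectations and let $n\to\infty$ at fixed $\eta$. For bounded continuous $f_1,f_2$ and $a,b\in\{0,1\}$,

$$
\mathbb E\,{\rm tr}\big(S^af_1(Y)S^bf_2(Y)\big)\to\tau\big(s^af_1(y)s^bf_2(y)\big). \tag{17}
$$

To see this, note that the mean spectral law of $Y$ converges in moments to the compactly supported $\mu_Y$. Hence $\mathbb E\,{\rm tr}|f(Y)-q(Y)|^4\to\int|f-q|^4{\rm d}\mu_Y$ for every bounded continuous $f$ and every polynomial $q$. Weierstrass's theorem and Hölder's inequality then reduce (17) to (2).

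In particular $\mathbb E\,\Phi_n(x)\to\Phi(x)$ for each $x$. The bound $|\zeta-\lambda|^{-1}\le(1+|\lambda|/\eta)/|\zeta|$ and Hölder's inequality give $\mathbb E|\Phi_n(x)|\le C_\eta/(x^2+\eta^2)$, uniformly in $n$. Dominated convergence thus applies to the integral in (16). With (10) and (15) we obtain

$$
\liminf_n{\rm MMSE}^{(n)}\ge{\rm MSE}_{\rm BABP}+\|h-\psi_\eta\|^2-C\eta\ln(1/\eta). \tag{18}
$$

Theorem 1 gives $\limsup_n{\rm MMSE}^{(n)}\le{\rm MSE}_{\rm BABP}$. Letting $\eta\to0$ proves the first assertion of Theorem 2.

### C. Rate of convergence in $D$

The same two bounds, at fixed $\eta$, show that $\|h-\psi_\eta\|^2\le C\eta\ln(1/\eta)$. The function $\psi_\eta$ is Lipschitz with constant at most $K\int|P_\eta'|=2K/(\pi\eta)$. Jackson's theorem [14] states that an $L$-Lipschitz function on a fixed compact interval is uniformly within $O(L/D)$ of an element of $\mathcal P_D$. Choosing $\eta=D^{-2/3}$,

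$$
\|h-h_D\|^2=O\big(\eta\ln(1/\eta)+(\eta D)^{-2}\big)=O(D^{-2/3}\ln D).
$$

Let $\alpha_j$ be the coefficients of $h$ on the orthonormal polynomials of $\mu_Y$. Summing the last bound over dyadic blocks gives $\sum_{j\ge1}\alpha_j^2\ln^2j<\infty$. By the Rademacher–Menshov theorem [15], any orthonormal series satisfying this condition converges almost everywhere. Its partial sums are here the $h_D$, which completes the proof of Theorem 2. ∎

## VI. Conclusions

Optimality in bounded degree comes down to the algebraic fact (8) and to the convergence of finitely many normalized traces. The proof of (4) in Sec. III uses nothing else about the model besides the joint invariance of $(S,Y)$ and the invertibility of $\mathcal M$. It therefore applies to other invariant channels for which these traces converge, with the appropriate function $h$.

Theorem 2 implies that ${\rm MMSE}^{(n,D(n))}\to{\rm MSE}_{\rm BABP}$ for every sequence $D(n)\to\infty$. If $\mathcal D_{\rm BABP}$ has a bounded continuous version on $\mathbb R$, then (10) and (17) show that this version, applied directly to $Y$, attains the same limit. The universality conjecture of [4], for priors that are not orthogonally invariant, is not addressed here, since (7) is not available in that setting.

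## Appendix A: Asymptotic freeness

We prove (2) by the standard Schwinger–Dyson method (see [16, Sec. 5.4] for the unitary case). The only earlier fact used is (11), which concerns the operators $s,z$ alone.

For a word $w$ of length $m\ge1$ and an integer $r\ge1$, Hölder's inequality gives $|{\rm tr}\,w|^{2r}\le{\rm tr}\,S^{2mr}+{\rm tr}\,Z^{2mr}$. By (1), any fixed polynomial in normalized traces of words thus has all its moments bounded in $n$. It suffices to prove (2) in probability.

Let $A_{ij}=e_ie_j^T-e_je_i^T$, and let $\partial_{ij}$ be the derivative at $\theta=0$ along $S\mapsto e^{-\theta A_{ij}}Se^{\theta A_{ij}}$, with $Z$ fixed. This flow preserves the law of $(S,Z)$. Hence $\mathbb E\,\partial_{ij}Q=0$ for every polynomial $Q$ in the entries.

If $\delta w=\sum\pm\,u\otimes v$, then $\partial_{ij}w=\sum\pm\,uA_{ij}v$. Put $\phi=\sum\pm\,{\rm tr}\,u\;{\rm tr}\,v$. Then

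$$
\frac1{n^2}\sum_{i,j}\partial_{ij}w_{ij}=\phi-\frac1n\sum\pm\,{\rm tr}(uv^T).
$$

Moreover $\sum_{i,j}w_{ij}\partial_{ij}\phi$ is a fixed polynomial in normalized traces of words, because $\sum_{i,j}w_{ij}A_{ij}=w-w^T$ and the transpose of a word is a word. Therefore

$$
0=\frac1{n^2}\sum_{i,j}\mathbb E\,\partial_{ij}(\phi\,w_{ij})=\mathbb E\,\phi^2+O(1/n),
$$

and $\phi\to0$ in probability.

We conclude by induction on the length of $w$. Powers of a single letter are covered by (1). Any other word can be cyclically rotated so as to begin with $s$ and end with $z$. Then $\delta w$ is $-1\otimes w$ plus terms $\pm\,u\otimes v$ in which both $u$ and $v$ are shorter than $w$. So ${\rm tr}\,w+\phi$ is a fixed polynomial in normalized traces of shorter words. By (11), $\tau(w)$ is the same polynomial in their limits. This proves (2).

## Appendix B: Ratios of Poisson integrals

Let $\mu$ be a probability measure on $\mathbb R$ and $f$ a bounded Borel function. We check that $P_\eta*(f\mu)/P_\eta*\mu\to f$ $\mu$-almost everywhere, a case of the relative Fatou theorem [17].

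Put $I_r=[\lambda-r,\lambda+r]$ and $\nu=|f-f(\lambda)|\,\mu$. By the differentiation theorem for measures [18, Chap. 2], for $\mu$-almost every $\lambda$ one has $\nu(I_r)=o(\mu(I_r))$ and $r=O(\mu(I_r))$ as $r\to0$. Fix such a $\lambda$ and $\varepsilon>0$, and choose $r_0$ with $\nu(I_r)\le\varepsilon\mu(I_r)$ for $r\le r_0$. Then

$$
P_\eta*\nu(\lambda)=\int_0^\infty\nu(I_r)\,|P_\eta'(r)|\,{\rm d}r\le\varepsilon\,P_\eta*\mu(\lambda)+\nu(\mathbb R)P_\eta(r_0).
$$

As $\eta\to0$ the last term vanishes, while $P_\eta*\mu(\lambda)\ge\mu(I_\eta)/(2\pi\eta)$ stays bounded away from zero. Hence $P_\eta*\nu(\lambda)/P_\eta*\mu(\lambda)\to0$, which gives the claim.
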